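\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[hidelinks]{hyperref}
\usepackage{microtype}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\cube}{\{0,1\}^n}
\newcommand{\pmcube}{\{-1,1\}^n}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\NS}{\operatorname{NS}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\e}{\mathrm e}
\newcommand{\eps}{\varepsilon}

\title{Precision and Stability in Nearest-Neighbour Representations\\
of Boolean Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

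\begin{document}
\maketitle

\begin{abstract}
We study how the precision of real prototypes limits the Boolean functions
that a nearest-neighbour rule can represent. Precision is measured by the
spread: the ratio of the largest to the smallest non-zero difference between
corresponding coordinates of two prototypes. Boolean prototypes have spread
one, and prototypes with $b$-bit rational coordinates have spread $2^{O(b)}$.

We prove that a function on $\cube$ represented by $m$ prototypes of spread
at most $K$ has noise sensitivity $O(K\eps^{1/10}\log^{5/2}(2mn))$ at noise
rate $\eps$, under every product distribution. Such a function therefore
tolerates noise at a rate that is inverse polynomial in $K$ and $\log(2mn)$.
Polynomial dependence on $K$ and $\log m$ is necessary, though we do not
claim that the exponents are optimal.

It follows that rules with polynomially many prototypes and
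$O(\log\log n)$ bits per coordinate are agnostically learnable in
quasi-polynomial time, to any fixed accuracy, under product distributions.
For statistical-query learning under the uniform distribution, this is the
exact order of precision up to which quasi-polynomial learning is possible.

The proof rests on a theorem that needs no assumption on precision. At most
Gaussian points, all nearly nearest prototypes lie close to one affine
subspace, whose expected dimension is at most $4\ln m$.
\end{abstract}

\tableofcontents

\section{Introduction}
\label{sec:introduction}

A nearest-neighbour representation of a Boolean function is a set of labelled
prototypes in $\R^n$ such that each point of the cube receives its function
value from a closest prototype. The power of the model depends greatly on
where the prototypes may be placed. Hajnal, Liu, and Tur\'an \cite{HLT22}
showed that parity needs $2^n$ Boolean prototypes but only $n+1$ real ones.
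Anthony \cite[Section~8]{Anthony26} showed that a random symmetric function
typically needs $(11/20+o(1))2^n$ Boolean prototypes, whereas $O(n)$ real
prototypes with $O(\log n)$ bits per coordinate suffice \cite{KSB23}. We
examine the range between these two settings, and ask how much precision is
needed before the restrictions on Boolean prototypes disappear.

The structural theory in \cite[Section~4]{Anthony26} does not extend into
this range. It uses the fact that a shortest path from a point to its closest
Boolean prototype is monochromatic; see also \cite{DPR25}. A third coordinate
value already allows disconnected cells, as the prototypes $(0,0)$,
$(1/2,1/2)$, $(1,1)$ show. Low precision is also far from powerless: every DNF
or CNF with $m$ clauses has a representation with $m+1$ prototypes and a
constant number of bits per coordinate \cite{DPR25}. Kilic, Sima, and Bruck
\cite{KSB23,KSB24} initiated the study of trade-offs between size and
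precision, and DiCicco, Podolskii, and Reichman \cite{DPR25} asked when small
representations lead to efficient learning.

Our main result is that every small representation of low precision is stable
under noise. Suppose that the non-zero differences $|p_i-q_i|$ between
prototypes $p,q$ are all within a factor $K$ of one another. If there are $m$
prototypes, then under any product distribution the represented function
satisfies
\[
 \NS_\eps(f)\leq CK\eps^{1/10}\ln^{5/2}(2mn),
\]
where $\NS_\eps(f)$ is the probability that resampling each coordinate with
probability $\eps$ changes the value of $f$ (Corollary~\ref{cor:main}). The
same bound holds for the probability that the closest prototype changes at all.

For two prototypes, Peres \cite{Peres04} proved the bound $O(\sqrt\eps)$. Kane
\cite{Kane14} proved $O(\sqrt{\eps\log m})$ for an intersection of $m$
half-spaces, and hence for a single Voronoi cell. Summing over the cells gives
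$O(m\sqrt{\eps\log m})$. This has a better exponent of $\eps$ than our bound,
but it says nothing at noise rates above $1/m^2$. Without a restriction on
precision, parity shows that a power of $m$ is unavoidable. With one,
isolation arguments \cite{KS01} and bounds on random shadows of lattice
polytopes \cite{BC24} control near-ties, but lose a power of $n$. Our bound is
polylogarithmic in both $m$ and $n$, and linear in $K$.

Noise stability implies approximation by polynomials of low degree, and so
leads to learning algorithms in the manner of \cite{LMN93,KOS04,KKMS08}. For
polynomially many prototypes with $O(\log\log n)$ bits per coordinate, we
obtain agnostic learning in quasi-polynomial time under product distributions.
We also show that, under the uniform distribution, statistical-query
algorithms cannot achieve quasi-polynomial complexity at any larger order of
precision. A further consequence is an average-case trade-off between size and
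precision for iterated majority.

The difficulty in the proof is that cells can be thin, and different cells can
be thin in different directions. We show that, near a typical Gaussian point,
only logarithmically many directions matter: the nearly nearest prototypes lie
close to an affine subspace of expected dimension at most $4\ln m$. This is
true for arbitrary real prototypes. Bounded precision then confines the
near-ties at each distance scale to a small set of coordinates, where
integration by parts bounds their probability. An invariance argument that
treats all scales together transfers the conclusion to the cube.

Section~\ref{sec:definitions} gives the definitions.
Sections~\ref{sec:dimension} and~\ref{sec:gaussian} contain the Gaussian
results, and Section~\ref{sec:cube} proves the stability theorem.
Section~\ref{sec:applications} gives the applications, and
Section~\ref{sec:open} lists some open problems.

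\section{Definitions, notation, and standard facts}
\label{sec:definitions}

We use the definitions of \cite{HLT22,Anthony26}. A finite set of prototypes
in $\R^n$, each labelled $0$ or $1$, \emph{represents} $f:\cube\to\{0,1\}$ if,
for every $x\in\cube$, all prototypes at least Euclidean distance from $x$
have label $f(x)$.

A set of prototypes has \emph{spread at most $K$}, where $K\geq1$, if there is
$\alpha>0$ such that every non-zero difference $|p_i-q_i|$ lies in
$[\alpha,K\alpha]$. Essentially as in \cite{KSB23,KSB24}, it has
\emph{resolution at most $b$} if every coordinate is a fraction $u/v$ with
integers $|u|,|v|<2^b$. Two distinct fractions of this kind differ by at least
$4^{-b}$ and at most $2^{b+1}$. Thus resolution at most $b$ implies spread at
most $2^{3b+1}$.

Let $X$ have a product distribution. An \emph{$\eps$-resampling} $Y$ of $X$ is
obtained by replacing each coordinate, independently with probability $\eps$,
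by a fresh sample. We write $\NS_\eps(f)=\Pr(f(X)\ne f(Y))$.

Minimising $\norm{x-p}^2$ over $p$ is the same as maximising an affine
function of $x$, and it is convenient to allow arbitrary constant terms. A
\emph{score system} consists of an ordered set $P\subseteq\R^n$ of $m\geq1$
\emph{candidates}, together with scores
\[
 s_p(x)=\beta_p+\ip px\qquad(p\in P),
\]
where the $\beta_p$ are arbitrary real numbers. Put $F(x)=\max_ps_p(x)$. The
\emph{winner} $\pi(x)$ is the first candidate attaining the maximum, and the
\emph{deficit} of $p$ is $\Delta_p(x)=F(x)-s_p(x)$. We call the system a
\emph{$K$-system} if
\begin{equation}\label{eq:spread}
 p_i=q_i\quad\text{or}\quad1\leq|p_i-q_i|\leq K
 \qquad(p,q\in P,\ i\in[n]).
\end{equation}
For example, the linear forms of a max-plus polynomial threshold function
\cite{HP15} with integer weights bounded by $W$ give a $2W$-system.
Subtracting one fixed candidate from all the candidates changes no deficit, so
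in a $K$-system we may assume that $|p_i|\leq K$ for all $p$ and $i$.

Throughout, $\norm{\cdot}$ is the Euclidean norm and $g$ is a standard
Gaussian vector in $\R^n$. For $S\subseteq[n]$, the vector $a_S$ agrees with
$a$ on $S$ and is zero elsewhere. The letters $C,c$ denote positive absolute
constants, which may change from line to line; numbered constants are fixed.

We use three standard facts.
\begin{enumerate}
 \item[(F1)] If a probability density on $\R^n$ is the standard Gaussian
 density multiplied by a log-concave function, its covariance matrix $\Sigma$
 satisfies $\Sigma\preceq I$ \cite{BL76}.
 \item[(F2)] If $U$ is a real affine function of a log-concave random vector,
 then $(\E U^2)^{1/2}\leq C\,\E|U|$. This is a consequence of Borell's lemma
 \cite{Borell74}.
 \item[(F3)] If $U_1,\ldots,U_N$ are centred Gaussian variables of variance at
 most one, then $\E\max_jU_j\leq\sqrt{2\ln N}$ and
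 $\E\max_jU_j^2\leq C\ln(2N)$.
\end{enumerate}

\section{The dimension of the near-winners}
\label{sec:dimension}

In this section the score system is arbitrary. We describe the candidates of
small deficit by a reference candidate $R$ and a subspace attached to it. The
reference is chosen at random with exponential weights, as in the exponential
mechanism of McSherry and Talwar \cite{MT07}. Its distribution then varies
slowly with the point, which will be essential in Section~\ref{sec:gaussian}.

\begin{theorem}[Local dimension]\label{thm:dimension}
Consider any score system with $m$ candidates. Let $\lambda>0$ and
$0<\eta\leq1/2$, and put $\ell=\ln(2m/\eta)$. There are a non-empty set
$P_0\subseteq P$ and linear subspaces $V_p\subseteq\R^n$, $p\in P_0$, with the
following property. Given $g$, choose $R\in P_0$ with probabilities
\[
 \Pr(R=p\mid g)=\mu_p(g),\qquad
 \mu_p(x)=\frac{\e^{s_p(x)/\lambda}}{\sum_{q\in P_0}\e^{s_q(x)/\lambda}}.
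\]
Then $\E\dim V_R\leq4\ln m$. Moreover, with probability at least $1-2\eta$,
every $q\in P$ with $\Delta_q(g)\leq\lambda$ satisfies
\[
 \dist(q-R,V_R)\leq C_1\ell^2\lambda/\eta,
\]
where $C_1\geq1$ is an absolute constant.
\end{theorem}

The idea is most easily seen for ordinary cells. Shrinking every cell towards
the origin gives another partition of $\R^n$. Shrinking every cell towards its
own centroid differs from this only by short translations, so it loses little
Gaussian measure in total. A typical point is therefore well inside its cell,
relative to the shape of that cell, and it can be near a tie only in a
direction in which the cell is thin. Translating each cell by its own vector
is also the device in Ta-Shma's proof of the isolation lemma \cite{TaShma15}.

\begin{proof}
Let $P_0$ consist of the candidates $p$ for which
$\Pr(\Delta_p(g)\leq\lambda)\geq\eta/m$. Some candidate wins with probability
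at least $1/m$, so $P_0$ is non-empty. With probability at least $1-\eta$,
every candidate of deficit at most $\lambda$ belongs to $P_0$. Deleting the
other candidates can only decrease deficits. We may therefore compute $F$ and
all deficits in $P_0$ from now on, and it suffices to prove the last assertion
for $q\in P_0$ with failure probability $\eta$.

For $p,q\in P_0$, put
\[
 w_p=\Pr(R=p),\qquad v_p=\E[g\mid R=p],\qquad
 D_{pq}=\E[\Delta_q(g)\mid R=p],
\]
and let $\Sigma_p$ be the covariance matrix of $g$ given $R=p$. We have
\begin{equation}\label{eq:softmax}
 m^{-1}\e^{-\Delta_p(x)/\lambda}\leq\mu_p(x)\leq\e^{-\Delta_p(x)/\lambda}.
\end{equation}
Hence $w_p\geq\eta/(\e m^2)$, and so $\ln(1/w_p)\leq3\ell$. By Jensen's
inequality and \eqref{eq:softmax},
\[
 \e^{\norm{v_p}^2}\leq\frac{\E[\mu_p(g)\e^{\ip{v_p}g}]}{w_p}
 \leq\frac{\e^{\norm{v_p}^2/2}}{w_p},\qquad
 \e^{D_{pp}/\lambda}\leq\frac{\E[\mu_p(g)\e^{\Delta_p(g)/\lambda}]}{w_p}
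 \leq\frac1{w_p}.
\]
Consequently
\begin{equation}\label{eq:centroids}
 \norm{v_p}^2\leq2\ln(1/w_p)\leq6\ell,\qquad D_{pp}\leq3\ell\lambda.
\end{equation}
Let $V_p$ be the span of the eigenvectors of $\Sigma_p$ with eigenvalue less
than $1/2$.

\medskip\noindent
\emph{Claim 1.} We have $\E\dim V_R\leq4\ln m$, and
$\dist(q-p,V_p)\leq C(D_{pq}+D_{pp})$ for all $p,q\in P_0$.

The function $\mu_p$ is log-concave, so $\Sigma_p\preceq I$ by (F1). Thus
$\dim V_p\leq2\tr(I-\Sigma_p)$. The law of total covariance and
\eqref{eq:centroids} give
\[
 \E\tr(I-\Sigma_R)=\E\norm{v_R}^2\leq2\sum_pw_p\ln(1/w_p)\leq2\ln m.
\]
For the second assertion, condition on $R=p$ and put
$U=s_q(g)-s_p(g)=\Delta_p(g)-\Delta_q(g)$. Its variance is
$(q-p)^{\mathsf T}\Sigma_p(q-p)\geq\frac12\dist(q-p,V_p)^2$, while
$\E|U|\leq D_{pp}+D_{pq}$. Now apply (F2). This proves Claim~1.

\medskip\noindent
\emph{Claim 2.} Put $\theta=\eta/(20\ell)$ and
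\[
 Z_p(x)=\sum_{q\in P_0}\mu_q(x)\,\e^{\theta D_{pq}/\lambda}\geq1.
\]
Then $\Pr(Z_R(g)>2)\leq\eta$.

Define $\mu'_p$ in the same way as $\mu_p$, but with every constant term
$\beta_q$ replaced by $(1-\theta)\beta_q$. At the point $x-\theta v_p$, the
new score of $q$ is
\[
 s_q(x)-\theta s_q(v_p)=s_q(x)+\theta D_{pq}-\theta\,\E[F(g)\mid R=p].
\]
The last term does not depend on $q$, so
\[
 \mu'_p(x-\theta v_p)=\e^{\theta D_{pp}/\lambda}\,\frac{\mu_p(x)}{Z_p(x)}.
\]
Take expectations, translate the Gaussian variable, and sum over $p$. This
gives
\[
 \E\frac1{Z_R(g)}
 =\E\sum_p\mu'_p(g)\exp\Bigl(-\theta\ip{v_p}g
   -\tfrac12\theta^2\norm{v_p}^2-\theta D_{pp}/\lambda\Bigr).
\]
Now $\sum_p\mu'_p=1$ and $\e^{-t}\geq1-t$. By \eqref{eq:centroids} and (F3),
$\E\max_p\ip{v_p}g\leq4\ell$. Hence
\[
 \E\frac1{Z_R(g)}\geq1-4\theta\ell-3\theta^2\ell-3\theta\ell
 \geq1-\frac\eta2.
\]
Markov's inequality, applied to the non-negative variable $1-1/Z_R(g)$, proves
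Claim~2.

\medskip
Finally, suppose that $Z_R(g)\leq2$ and $\Delta_q(g)\leq\lambda$. Then
$\mu_q(g)\geq1/(\e m)$, so $\e^{\theta D_{Rq}/\lambda}\leq2\e m$. It follows
that $D_{Rq}\leq2\ell\lambda/\theta=40\ell^2\lambda/\eta$. Claim~1 and
\eqref{eq:centroids} complete the proof.
\end{proof}

\section{Margins in Gaussian space}
\label{sec:gaussian}

We now use the assumption \eqref{eq:spread}. Its lower bound lets us pass from
a subspace to a small set of coordinates. Its upper bound limits how much the
convex function $F$ can bend in those coordinates. We first treat competitors
at a single distance scale.

\begin{lemma}\label{lem:one-scale}
There is an absolute constant $c_2>0$ such that the following holds for every
$K$-system with $m$ candidates. Let $r>0$ and $0<\eta\leq1/2$, and put
\[
 \ell=\ln(2m/\eta),\qquad \tau=\frac{c_2\eta^2r}{K^2\ell^3}.
\]
The probability that some $q\in P$ satisfies $r<\norm{q-\pi(g)}\leq2r$ and
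$\Delta_q(g)\leq\tau$ is at most $3\eta$.
\end{lemma}

\begin{proof}
Call the event $\mathcal E$. Apply Theorem~\ref{thm:dimension} with
$\lambda=\eta r/(16C_1\ell^2)$. If $c_2$ is small enough, then
$\tau\leq\lambda\leq r$. Let $\mathcal D$ be the event that
$\dist(q-R,V_R)\leq r/16$ for every $q$ with $\Delta_q(g)\leq\lambda$, so that
$\Pr(\mathcal D)\geq1-2\eta$. Write $\Pi_p$ for the orthogonal projection onto
$V_p$, and put
\[
 S_p=\{i\in[n]:\norm{\Pi_pe_i}>1/(4r)\}.
\]
Since $\sum_i\norm{\Pi_pe_i}^2=\dim V_p$, we have
\begin{equation}\label{eq:size-S}
 \E|S_R|\leq64r^2\ell.
\end{equation}
Let $z$ be an independent standard Gaussian vector, put $\sigma=2\tau/r$, and
define
\[
 G(x,S)=\E_zF(x+\sigma z_S)-F(x).
\]
This is non-negative because $F$ is convex. We estimate $\E G(g,S_R)$ in two
ways.

\medskip\noindent
\emph{Claim 1.} On $\mathcal D\cap\mathcal E$, we have $G(g,S_R)\geq c\tau$.

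Let $q$ witness $\mathcal E$, and put $a=q-\pi(g)$ and $S=S_R$. Both $q$ and
$\pi(g)$ have deficit at most $\lambda$, so $\norm{a-\Pi_Ra}\leq r/8$. For
$i\notin S$,
\[
 |(\Pi_Ra)_i|\leq\norm{\Pi_Re_i}\,\norm a\leq\tfrac12.
\]
Since $a_i=0$ or $|a_i|\geq1$, this gives $|a_i|\leq2|(a-\Pi_Ra)_i|$. Hence
$\norm{a_{[n]\setminus S}}\leq r/4$, and so $\sigma\norm{a_S}\geq\tau$.
Considering only the candidates $\pi(g)$ and $q$, we obtain
\[
 F(g+\sigma z_S)\geq F(g)+\sigma\ip{\pi(g)}{z_S}
   +\bigl(\sigma\ip{a_S}z-\tau\bigr)_+ .
\]
Averaging over $z$ gives $G(g,S)\geq\tau\,\E(z_1-1)_+$, proving Claim~1.

\medskip\noindent
\emph{Claim 2.} We have $\E G(g,S_R)\leq CK^2\ell\tau^2/\lambda$.

Fix $p\in P_0$ and put $y^p=g+\sigma z_{S_p}$. Then
\[
 F(y^p)-F(g)\leq\sigma\sum_{i\in S_p}\pi(y^p)_i\,z_i.
\]
For $i\in S_p$, the variable $u_i=z_i-\sigma g_i$ has variance $1+\sigma^2$
and is independent of $y^p$ and the variables $g_j$, $j\ne i$, taken together.
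Also $g_i=(y^p_i-\sigma u_i)/(1+\sigma^2)$. Gaussian integration by parts in
$u_i$ therefore gives
\[
 \E\bigl[\mu_p(g)\pi(y^p)_iz_i\bigr]
 =\sigma\E\bigl[\mu_p(g)\pi(y^p)_ig_i\bigr]
  -\sigma\E\bigl[\partial_i\mu_p(g)\,\pi(y^p)_i\bigr].
\]
Here $|\pi(y^p)_i|\leq K$ and $|\partial_i\mu_p|\leq K\mu_p/\lambda$. Let
$\Xi$ be the maximum of $|\ip{q_{S_p}}g|/\norm{q_{S_p}}$ over $p\in P_0$ and
$q\in P$, with $0/0=0$. By (F3), $\E\Xi^2\leq C\ell$. Summing over $i\in S_p$
and over $p$ yields
\[
 \E G(g,S_R)\leq\sigma^2\Bigl(K\,\E\bigl[\Xi\sqrt{|S_R|}\bigr]
   +\frac{K^2}\lambda\E|S_R|\Bigr)
 \leq C\sigma^2\Bigl(Kr\ell+\frac{K^2r^2\ell}\lambda\Bigr),
\]
by the Cauchy--Schwarz inequality and \eqref{eq:size-S}. Since $\lambda\leq r$
and $\sigma r=2\tau$, Claim~2 follows.

\medskip
The two claims give
\[
 \Pr(\mathcal E)\leq2\eta+CK^2\ell\tau/\lambda\leq2\eta+Cc_2\eta,
\]
which is at most $3\eta$ when $c_2$ is small enough.
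\end{proof}

\begin{theorem}[Gaussian margin]\label{thm:margin}
There is an absolute constant $0<c_3\leq1$ such that the following holds for
every $K$-system with $m$ candidates in $\R^n$. For $0<\eta\leq1/2$, put
\begin{equation}\label{eq:kappa}
 \Lambda=\ln\frac{2Kmn}\eta,\qquad \kappa=\frac{c_3\eta^2}{K^2\Lambda^5}.
\end{equation}
With probability at least $1-\eta$, every $q\in P$ satisfies
$\Delta_q(g)\geq\kappa\norm{q-\pi(g)}$. In that case the winner is constant on
the open Euclidean ball of radius $\kappa$ about $g$.
\end{theorem}

\begin{proof}
Distances between distinct candidates lie in $[1,K\sqrt n]$. This interval is
covered by at most $2\Lambda$ intervals of the form $(r,2r]$. Apply
Lemma~\ref{lem:one-scale} to each, with $\eta/(6\Lambda)$ in place of $\eta$.
The corresponding value of $\ell$ is at most $3\Lambda$, and a union bound
gives the first assertion. For the second, moving the point by a vector $u$
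changes $s_q-s_{\pi(g)}$ by at most $\norm u\,\norm{q-\pi(g)}$.
\end{proof}

\section{Stability on the cube}
\label{sec:cube}

Theorem~\ref{thm:margin} cannot hold as stated on the cube, where two
candidates that differ in few coordinates may tie with constant probability.
We therefore treat distant and nearby competitors separately. In this section
we may assume that $m\geq2$.

\subsection{Distant competitors}

We use Lindeberg's replacement method with a smoothed maximum, as in
Chatterjee \cite{Chatterjee05}; compare the invariance principle for polytopes
of Harsha, Klivans, and Meka \cite{HKM12}. Smoothing at a single scale would
lose a power of $n$. Instead we use a product of tests, one for each distance
scale, in which each test controls the error made by the preceding one.

\begin{proposition}\label{prop:distant}
Consider a $K$-system with $m$ candidates. Let $0<\eta\leq1/2$, let $\Lambda$
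and $\kappa$ be as in \eqref{eq:kappa}, and put
\[
 B=5\Lambda,\qquad r_0=\frac{KB^2}{\kappa^2\sqrt\eta}.
\]
If $x$ is uniform on $\pmcube$, then with probability at least $1-C\eta$ every
$q\in P$ with $\norm{q-\pi(x)}>r_0$ satisfies
$\Delta_q(x)\geq\kappa\norm{q-\pi(x)}/9$.
\end{proposition}

\begin{proof}
Put $r_j=3^jr_0$ and $T_j=\kappa r_j/(3B)$ for $0\leq j\leq J$, where $J$ is
the least non-negative integer with $r_J\geq K\sqrt n$. Put
$\zeta=m^2\e^{-B}$. Since $J+1\leq2\Lambda$ and $B\geq9$, the definitions give
\begin{equation}\label{eq:parameters}
 n(J+1)\zeta\leq\eta,\qquad \sum_{j=0}^J\frac{2K}{T_j}\leq\frac{3K}{T_0}\leq1.
\end{equation}

Call a pair $(p,q)\in P^2$ \emph{$j$-far} if $\norm{p-q}>r_j$. Given
$x\in\R^n$, choose pairs $(p^j,q^j)\in P^2$ independently for $0\leq j\leq J$,
with probabilities proportional to the weights
\[
 \exp\Bigl(-\frac{\Delta_p(x)+\Delta_q(x)}{T_j}
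   +2B\,\mathbf1_{\{(p,q)\text{ is $j$-far}\}}\Bigr).
\]
Let $\mathcal A$ be the event that, for every $j$, the pair chosen at level
$j$ is not $j$-far, and let $h(x)$ be its probability. At each level the pair
$(\pi(x),\pi(x))$ has weight one, and every pair that is not $j$-far has
weight at most one. This gives two observations.
\begin{enumerate}
 \item[(a)] The probability that
 $\Delta_{p^j}(x)+\Delta_{q^j}(x)\geq3BT_j$ is at most $\zeta$, since every
 such pair has weight at most $\e^{-B}$.
 \item[(b)] If $h(x)>\zeta$, then every $q$ with $\Delta_q(x)\leq BT_j$
 satisfies $\norm{q-\pi(x)}\leq r_j$. Otherwise $(\pi(x),q)$ would be a
 $j$-far pair of weight at least $\e^B$.
\end{enumerate}
On the event in Theorem~\ref{thm:margin}, the triangle inequality shows that
every $j$-far pair has total deficit at least $\kappa r_j=3BT_j$. By (a) and
\eqref{eq:parameters},
\begin{equation}\label{eq:h-gaussian}
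 \E h(g)\geq1-2\eta.
\end{equation}

Put $W=\sum_j(p^j+q^j)/T_j$, let $W'$ be an independent copy of $W$, and
define
\[
 M_i(x)=\E\bigl[\mathbf1_{\mathcal A}(W_i-W_i')^4\bigr],
\]
where both copies are sampled at $x$. By \eqref{eq:parameters}, we always have
$|W_i-W_i'|\leq1$.

\medskip\noindent
\emph{Claim 1.} For all $x\in\R^n$ and $t\in\R$, we have
$|\partial_i^4h(x)|\leq CM_i(x)$ and $M_i(x+te_i)\leq\e^{2|t|}M_i(x)$.

Replacing $x$ by $x+te_i$ multiplies the probability of each outcome by
$\e^{tW_i}/\E\e^{tW_i'}\leq\e^{|t|}$. This gives the second assertion. It also
shows that
\[
 h(x+te_i)=\E\bigl[\mathbf1_{\mathcal A}/\phi(t)\bigr],\qquad
 \phi(t)=\E'\e^{t(W_i'-W_i)},
\]
where $\E'$ averages over $W'$ only. The fourth derivative of $1/\phi$ at zero
is a fixed linear combination of products of moments $\E'(W_i'-W_i)^k$ whose
orders sum to four. By H\"older's inequality, its absolute value is at most
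$C\,\E'(W_i'-W_i)^4$. This proves Claim~1.

\medskip\noindent
\emph{Claim 2.} For all $x\in\R^n$, we have $\sum_iM_i(x)\leq C\eta$.

The sum equals $\E[\mathbf1_{\mathcal A}\norm{W-W'}_4^4]$. If
$h(x)\leq\zeta$, it is at most $n\zeta\leq\eta$. Suppose that $h(x)>\zeta$.
By (a), with probability at least $1-2(J+1)\zeta$, the four candidates chosen
at each level $j$ in the two copies all have deficit less than $3BT_j$. They
then lie within distance $3r_j$ of $\pi(x)$. For $j<J$ this is (b) at level
$j+1$, and for $j=J$ it holds for every candidate. A difference $a$ of two
candidates satisfies $\norm a_4^4\leq K^2\norm a^2$, so in this case
\[
 \norm{W-W'}_4\leq\sum_{j=0}^J\frac{4\sqrt{3Kr_j}}{T_j}
 \leq\frac{C\sqrt{Kr_0}}{T_0}\leq C\eta^{1/4}.
\]
The remaining outcomes contribute at most $2(J+1)\zeta n\leq2\eta$. This
proves Claim~2.

\medskip
For $0\leq u\leq1$, let $X^u$ have independent coordinates, each a standard
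Gaussian with probability $u$ and a uniform sign otherwise. Let $X^{u,i}$ be
$X^u$ with coordinate $i$ set to zero. If $\gamma$ is an independent standard
Gaussian and $\xi$ an independent uniform sign, then
\[
 \frac{d}{du}\E h(X^u)
 =\sum_{i=1}^n\E\bigl[h(X^{u,i}+\gamma e_i)-h(X^{u,i}+\xi e_i)\bigr].
\]
The first three moments of $\gamma$ and $\xi$ agree. By Taylor's theorem and
Claim~1, the $i$th term has absolute value at most
\[
 C\,\E\bigl[\gamma^4\e^{2|\gamma|}+\e^2\bigr]\,\E M_i(X^{u,i})
 \leq C\,\E M_i(X^{u,i}).
\]
Claim~1 and independence also give
\[
 \E M_i(X^u)\geq\E\e^{-2|X^u_i|}\;\E M_i(X^{u,i})\geq\e^{-2}\,\E M_i(X^{u,i}).
\]
By Claim~2, the derivative therefore has absolute value at most $C\eta$.
Together with \eqref{eq:h-gaussian}, this shows that $\E h(x)\geq1-C\eta$ for
$x$ uniform on $\pmcube$.

Since $\zeta\leq1/2$, we have $h(x)>\zeta$ with probability at least
$1-C\eta$. Suppose that this holds and that $\norm{q-\pi(x)}>r_0$. Choose
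$j<J$ with $r_j<\norm{q-\pi(x)}\leq3r_j$. Then (b) gives
$\Delta_q(x)>BT_j=\kappa r_j/3\geq\kappa\norm{q-\pi(x)}/9$.
\end{proof}

\subsection{Nearby competitors}

Say that coordinate $i$ is \emph{$d$-pivotal} at $x\in\pmcube$ if changing the
sign of $x_i$ changes the winner, and the two winners differ in at most $d$
coordinates. The next lemma is the coding argument of Paturi, Pudl\'ak, and
Zane \cite{PPZ99}, applied to all the cells together.

\begin{lemma}\label{lem:nearby}
In any score system with $m$ candidates, the expected number of $d$-pivotal
coordinates at a uniform point of $\pmcube$ is at most $d\log_2m$.
\end{lemma}

\begin{proof}
Let $\nu$ be this expectation, and reveal the coordinates of $x$ in an
independent uniformly random order. Suppose that $i$ is $d$-pivotal at $x$,
with winners $p=\pi(x)$ and $q$. Whether $p$ is preferred to $q$ depends only
on the coordinates in $D=\{j:p_j\ne q_j\}$, so $i\in D$. With probability at
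least $1/d$, coordinate $i$ is the last member of $D$ to be revealed. In that
case $x_i$ is determined by $\pi(x)$ and the earlier coordinates, since the
opposite sign would make $q$ preferred to $p$. The chain rule for entropy,
averaged over the order, gives
\[
 n-\log_2m\leq H(x\mid\pi(x))\leq n-\nu/d.\qedhere
\]
\end{proof}

\subsection{The stability theorem}

\begin{theorem}[Stability of the winner]\label{thm:stability}
Consider a $K$-system with $m$ candidates. Let $x$ be uniform on $\pmcube$,
and obtain $y$ by changing the sign of each coordinate independently with
probability $\eps$. Then
\[
 \Pr\bigl(\pi(x)\ne\pi(y)\bigr)\leq CK\eps^{1/10}\ln^{5/2}(2mn).
\]
\end{theorem}

\begin{proof}
If $\eps<n^{-2}$, then $\Pr(x\ne y)\leq n\eps\leq\sqrt\eps$, and we are done.
Otherwise put $\eta=K\eps^{1/10}\ln^{5/2}(2mn)$. We may assume that $\eta$ is
less than a small absolute constant. Let $\Lambda,\kappa,r_0$ be as in
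Proposition~\ref{prop:distant}. Since $K/\eta\leq\eps^{-1/10}\leq n$, we have
$\Lambda\leq2\ln(2mn)$. Thus
\[
 \eps\leq\frac{C\eta^{10}}{K^{10}\Lambda^{25}},\qquad
 r_0^2\leq\frac{CK^{10}\Lambda^{24}}{\eta^9},
\]
and the definitions of $\kappa$ and $r_0$ give
\begin{equation}\label{eq:final-parameters}
 \eps r_0^2\log_2m\leq C\eta,\qquad
 \min\Bigl\{\frac{\kappa^2}\eps,\frac{\kappa r_0}K\Bigr\}
 \geq\frac{c\Lambda}\eta.
\end{equation}

Let $y^i$ agree with $y$ in the first $i$ coordinates and with $x$ elsewhere.
Suppose that $\pi(x)\ne\pi(y)$, and let $i$ be least such that
$q=\pi(y^i)$ differs from $p=\pi(x)$.

If $\norm{q-p}\leq r_0$, then $p$ and $q$ differ in at most $r_0^2$
coordinates, by \eqref{eq:spread}. So $i$ is $r_0^2$-pivotal at $y^{i-1}$, and
$x_i\ne y_i$. For each fixed $i$, the point $y^{i-1}$ is uniform and
independent of the event $x_i\ne y_i$. By Lemma~\ref{lem:nearby} and
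\eqref{eq:final-parameters}, this case has probability at most
$\eps r_0^2\log_2m\leq C\eta$.

If $\norm{q-p}>r_0$, then either the conclusion of
Proposition~\ref{prop:distant} fails at $x$, or $a=q-p$ satisfies
\[
 \ip a{y^i-x}\geq\Delta_q(x)\geq\kappa\norm a/9.
\]
For a fixed difference $a$ with $\norm a>r_0$, the terms $a_j(y_j-x_j)$ are
independent and symmetric. They are bounded by $2K$ and have total variance
$4\eps\norm a^2$. L\'evy's inequality and Bernstein's inequality give
\[
 \Pr\Bigl(\max_i\ip a{y^i-x}\geq\kappa\norm a/9\Bigr)
 \leq2\exp\Bigl(-c\min\Bigl\{\frac{\kappa^2}\eps,
   \frac{\kappa r_0}K\Bigr\}\Bigr)\leq2\e^{-3\Lambda},
\]
by \eqref{eq:final-parameters} and the smallness of $\eta$. There are at most
$m^2$ differences, and $2m^2\e^{-3\Lambda}\leq\eta$. Hence this case also has
probability at most $C\eta$.
\end{proof}

We now return to prototypes. The data may lie on a grid larger than the cube.

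\begin{corollary}[Stability of nearest-neighbour rules]\label{cor:main}
Let $X$ have any product distribution on $\{0,1,\ldots,M\}^n$, where
$M\geq1$, and let $Y$ be an $\eps$-resampling of $X$. Take $m$ prototypes in
$\R^n$ of spread at most $K$, and break distance ties by a fixed order. The
probability that $X$ and $Y$ have different closest prototypes is at most
$CKM\eps^{1/10}\ln^{5/2}(2mn)$.

In particular, if $f:\cube\to\{0,1\}$ is represented by $m$ prototypes of
spread at most $K$, then, under every product distribution,
\[
 \NS_\eps(f)\leq CK\eps^{1/10}\ln^{5/2}(2mn).
\]
\end{corollary}

\begin{proof}
Let $X^{(1)}$ and $X^{(-1)}$ be independent copies of $X$, and let $(x,y)$ be
as in Theorem~\ref{thm:stability}, independently of them. Setting
$X_i=X_i^{(x_i)}$ and $Y_i=X_i^{(y_i)}$ gives the correct joint distribution.
Condition on the two copies, and put $t=X^{(1)}-X^{(-1)}$. A closest prototype
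to $X$ maximises
\[
 2\ip pX-\norm p^2=\beta_p+\sum_ip_it_ix_i,
\]
where $\beta_p$ does not depend on $x$. Each $t_i$ is an integer with
$|t_i|\leq M$. If two prototypes give the same vector $(p_it_i)_i$, one of
them is never chosen and may be deleted. After division by the number $\alpha$
in the definition of spread, the remaining scores form a $KM$-system. Apply
Theorem~\ref{thm:stability} and average over the copies. The last assertion
follows because $f$ is the label of the closest prototype.
\end{proof}

\section{Learning and lower bounds}
\label{sec:applications}

\subsection{Voting rules}

In a $k$-nearest-neighbour representation with $k\geq2$, the $k$ closest
prototypes to each cube point are strictly closer than the others, and their
labels determine the function value \cite{HLT22,Anthony26}. Random sampling,
as used by Clarkson and Shor \cite{CS89}, reduces this case to $k=1$.

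\begin{corollary}\label{cor:knn}
If $f$ has a $k$-nearest-neighbour representation with $m$ prototypes of
spread at most $K$, then $\NS_\eps(f)\leq Ck^2K\eps^{1/10}\ln^{5/2}(2mn)$
under every product distribution on $\cube$.
\end{corollary}

\begin{proof}
Let $N(X)$ be the set of the $k$ closest prototypes to $X$. If
$f(X)\ne f(Y)$, choose $p\in N(X)\setminus N(Y)$ and
$q\in N(Y)\setminus N(X)$. Retain each prototype independently with
probability $1/(2k)$. With probability at least $1/(4\e k^2)$, the retained
members of $N(X)\cup N(Y)$ are exactly $p$ and $q$. The closest retained
prototype is then $p$ at $X$ and $q$ at $Y$. Apply Corollary~\ref{cor:main}
to each non-empty retained set and average.
\end{proof}

\subsection{The precision threshold for learning}

The following product of the parity construction in
\cite[Proposition~3]{HLT22} shows that the admissible noise rate must decrease
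polynomially in both $K$ and $\log m$.

\begin{example}\label{ex:parity}
Let $A_1,\ldots,A_s$ be disjoint $K$-subsets of $[n]$, and take the
$m=(K+1)^s$ prototypes
\[
 \sum_{j=1}^s\frac{t_j}K\mathbf1_{A_j},\qquad t_1,\ldots,t_s\in\{0,\ldots,K\}.
\]
They have spread at most $K$. The unique closest prototype to $x\in\cube$ has
$t_j=\sum_{i\in A_j}x_i$ for every $j$. Labelling each prototype by the parity
of $\sum_jt_j$ therefore represents the parity of $Ks$ variables. Under the
uniform distribution, its noise sensitivity exceeds $0.3$ at the rate
\[
 \eps=\frac1{Ks}=\frac{\ln(K+1)}{K\ln m}.
\]
\end{example}

In agnostic learning, the learner receives independent examples whose points
have the stated distribution and whose labels are arbitrary. With probability
at least $2/3$, it must return a hypothesis whose error exceeds that of the
best function in the class by at most $\eta$. The hypothesis need not belong
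to the class.

\begin{corollary}[Agnostic learning]\label{cor:learning}
Let $n\geq2$ and $0<\eta\leq1/2$. Under every product distribution on $\cube$,
the functions represented by at most $m$ prototypes of spread at most $K$ are
agnostically learnable, with excess error $\eta$, in time $n^{O(D)}$, where
\[
 D=K^{10}\eta^{-20}\ln^{25}(2mn).
\]
\end{corollary}

\begin{proof}
We follow \cite{KOS04,BOW10}. Regard $f$ as $\{-1,1\}$-valued and expand it
in the orthonormal product basis of the distribution. Then
\[
 2\NS_\eps(f)=\sum_S\bigl(1-(1-\eps)^{|S|}\bigr)\widehat f(S)^2,
\]
so the coefficients of degree greater than $1/\eps$ have total square at most
$4\NS_\eps(f)$. Take $\eps=c/D$. By Corollary~\ref{cor:main}, every function
in the class is within $L_2$ distance $\eta/4$ of a polynomial of degree
$d=O(D)$. Under this hypothesis, the polynomial regression algorithm of Kalai,
Klivans, Mansour, and Servedio \cite{KKMS08} learns agnostically with excess
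error $\eta$ in time polynomial in $n^d/\eta$.
\end{proof}

A statistical-query algorithm has access only to expectations of bounded
functions of a labelled example, each known to within a tolerance. Call the
algorithm \emph{quasi-polynomial} if the number of queries and the reciprocal
of the tolerance are both $2^{(\log n)^{O(1)}}$.

\begin{corollary}[Precision threshold]\label{cor:threshold}
Let $b=b(n)$ be a positive integer, and let $\mathcal C_n$ consist of the
functions on $\cube$ represented by at most $n$ prototypes of resolution at
most $b$. Under the uniform distribution, $\mathcal C_n$ is learnable to error
$1/4$ by a quasi-polynomial statistical-query algorithm if and only if
$b=O(\log\log n)$.
\end{corollary}

\begin{proof}
If $b=O(\log\log n)$, the spread is $(\log n)^{O(1)}$. By the preceding proof,
all but $1/10$ of the Fourier weight of each member of $\mathcal C_n$ lies in
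degree $(\log n)^{O(1)}$. The low-degree algorithm of \cite{LMN93} estimates
these coefficients by statistical queries, and is quasi-polynomial.

Conversely, put $t=\min\{2^b-1,\lfloor\sqrt n\rfloor\}$. For $n\geq2$,
Example~\ref{ex:parity} with $s=1$ shows that $\mathcal C_n$ contains every
parity of $t$ variables. These are $N=\binom nt\geq n^{t/2}$ pairwise
uncorrelated functions. By the theorem of Blum et al.\ \cite{BFJKMR94},
learning such a class to error $1/4$, with tolerance at least $N^{-1/3}$,
requires $\Omega(N^{1/3})$ queries. If $b$ is not $O(\log\log n)$, then $t$ is
not bounded by any fixed power of $\log n$, and $N$ is not quasi-polynomial.
\end{proof}

\subsection{A trade-off between size and precision}

Corollary~\ref{cor:main} gives average-case lower bounds for any function that
is sensitive to noise at a polynomially small rate. We illustrate this with a
monotone function, for which counting connected components, as in
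\cite{DPR25,Anthony26}, gives only the bound two. For $n=3^h$, let $f_h$ be
the complete depth-$h$ tree of three-input majority gates. Its noise
sensitivity is analysed in \cite{MO03}.

\begin{corollary}\label{cor:tradeoff}
Suppose that $m$ prototypes of spread at most $K$ represent a function that
agrees with $f_h$ on at least $4/5$ of the cube. Then
$K\ln^{5/2}(2mn)=\Omega(n^{1/30})$. In particular, if the resolution is
$o(\log n)$, then $m\geq2^{n^{1/75-o(1)}}$.
\end{corollary}

\begin{proof}
Use the uniform distribution and put $\eps=2n^{-1/3}$, so that each input bit
changes with probability $3^{-h/3}$. If the inputs of a gate change with
probability $u$, its output changes with probability
$\frac32u(1-u)+u^3$. This is at least $1.47u$ when $u\leq0.02$, and
$1.47>3^{1/3}$. The probability therefore reaches $0.02$ while a number of
levels proportional to $h$ remains, and it then increases towards $1/2$. Thus
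$\NS_\eps(f_h)=1/2-o(1)$. The represented function has noise sensitivity at
least $1/2-2/5-o(1)$, and Corollary~\ref{cor:main} gives the first assertion.
For the second, resolution $o(\log n)$ gives $K=n^{o(1)}$.
\end{proof}

\section{Open problems}
\label{sec:open}

\paragraph{The exponents.}
Theorem~\ref{thm:stability} guarantees stability at noise rates of order
$K^{-10}\ln^{-25}(2mn)$, which is far from the rate in
Example~\ref{ex:parity}. We do not know whether the bound can be improved to
$O(K\sqrt\eps\log m)$ for general $K$, or whether the dependence on $n$ can be
removed while the dependence on $K$ stays polynomial. One source of loss is
the factor $1/\eta$ in Theorem~\ref{thm:dimension}. It would be useful to
replace it by a power of $\log(1/\eta)$, even at the cost of a larger
subspace.

\paragraph{Learning.}
The algorithm of Corollary~\ref{cor:learning} returns a polynomial threshold
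function. It remains to decide whether a nearest-neighbour representation of
comparable size can be found in quasi-polynomial time. The lower bound in
Corollary~\ref{cor:threshold} comes from parities, which are easy to learn
with membership queries. Since Theorem~\ref{thm:dimension} holds at every
precision, it may help in deciding whether such queries allow quasi-polynomial
learning beyond the threshold.

\paragraph{Voting rules.}
Corollary~\ref{cor:knn} gives a polylogarithmic degree bound only when $k$ is
polylogarithmic. The correct dependence on the number of voting neighbours is
not determined here.

\end{document}
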